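# The exact worst-case rate of Wasserstein registration for rotated distributions in dimension d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number of independent samples of size $n$ are drawn from a template on $\mathbb R^d$, $d\ge3$. Each is warped by an unknown element of a closed group of affine maps containing the rotations of a plane. The deformations are estimated by quadratic Wasserstein alignment on the mean law, on a reference sample or on the barycenter. We consider templates that are uniformly identified by their moments up to order three and have a density bounded above and below on a ball. When these bounds are loose enough, each of the three estimators has a worst-case error of exact order $n^{-1/d}$, whereas matching moments gives $n^{-1/2}$. For $d\ge5$ we also construct fixed templates, with atoms, on which the error is at least $n^{-2/d}$ along a subsequence, up to a factor vanishing arbitrarily slowly.

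*Keywords:* Wasserstein distance, registration, Wasserstein Procrustes, lower bound, random matching.

## 1. Introduction

Suppose that several samples come from one template distribution, and that each has been deformed by a map from a known parametric family. Agulló-Antolín et al. (2015) estimate these maps by bringing the un-warped samples as close as possible, in Wasserstein distance, to their mean law. They prove consistency without a rate. The samples can also be aligned on one of them (Lescornel and Loubes, 2012) or on their barycenter (del Barrio et al., 2015). For two samples and orthogonal maps, these last two methods are the Wasserstein Procrustes estimator (Grave et al., 2019).

On the line, del Barrio et al. (2015) prove a central limit theorem at rate $n^{-1/2}$ under regularity conditions. In dimension $d\ge3$, the triangle inequality only gives $n^{-1/d}$. One may expect this bound to be wasteful, since the parameter has finite dimension. For translations, alignment on a reference amounts to matching the means, and has rate $n^{-1/2}$ in every dimension. For rotations of a plane, the expected Procrustes cost is an even function of the angular error, so that no direction is favoured.

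We show that the bound $n^{-1/d}$ nevertheless cannot be improved, for any of the three criteria, once the model contains rotations. The examples have densities bounded above and below on a ball, and matching moments registers them at the parametric rate.

The question of the multivariate rate of minimum Wasserstein estimators was raised by Bernton et al. (2019, Section 2.1.3). They speculate that a bias of order $n^{-1/d}$ may occur, and that it may vanish in a Gaussian location model. Zhang et al. (2024) show that the rate $n^{-1/d}$ is sharp for the *value* of the Procrustes distance; see also Kato and Wang (2025). As translations show, a bound on the value gives no lower bound for the minimizer. Even et al. (2024) study the recovery of the rotation when one cloud is a noisy copy of the other, while our samples are independent. We know of no earlier lower bound slower than $n^{-1/2}$ for the Procrustes rotation between independent samples, in fixed dimension and under uniform identifiability.

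The closest earlier observations concern a fixed sample size. Bellemare et al. (2017) show that an expected empirical Wasserstein loss can have the wrong minimizer. Fatras et al. (2021) show that the expected cost between two laws can be smaller than the average of their self-costs. We obtain such a deficit of constant relative size as $n\to\infty$. For this we make a dense random cloud act as a boundary that absorbs and supplies mass freely. Boundaries of this kind appear in Figalli and Gigli (2010) and, for random matching, in Barthe and Bordenave (2013).

Section 2 defines the estimators and Section 3 states the results. Section 4 writes the criteria as linear programs, and Section 5 describes the templates. The proofs are in Section 6.

## 2. A deformation model and three criteria

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Euclidean norm of the coefficients of an affine map, and $g\mu$ for the image of $\mu$ by $g$. The rotation of angle $t$ in the first two coordinates is $R_t$. For finite measures of equal mass, $W_2^2$ is the minimum of $\int|x-y|^2d\pi$ over their couplings.

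Let $\mathcal G$ be a closed subgroup of the invertible affine maps of $\mathbb R^d$, and fix $J\ge2$. The observations are
$$X_{ij}=\theta_j^\star(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J,$$
where the $\varepsilon_{ij}$ are i.i.d. with unknown law $\mu$, and $\theta^\star\in\Theta=\{\mathrm{Id}\}\times\mathcal G^{J-1}$.

Let $\nu_j$ be the empirical law of $(\varepsilon_{ij})_{i\le n}$. For $\theta\in\Theta$, put $g_j=\theta_j^{-1}\theta_j^\star$. The un-warped points $Z_{ij}=\theta_j^{-1}(X_{ij})$ of sample $j$ have empirical law $g_j\nu_j$. Throughout, $M_n(\theta)$ is any one of the criteria
$$\sum_{j=1}^JW_2^2\Big(g_j\nu_j,\frac1J\sum_{k=1}^Jg_k\nu_k\Big),\qquad \sum_{j=2}^JW_2^2(\nu_1,g_j\nu_j),\qquad \min_\zeta\sum_{j=1}^JW_2^2(g_j\nu_j,\zeta).$$
We call them the *mean*, *reference* and *barycenter* criteria. The error is measured by
$$L(\theta)=\min\Big(1,\max_j\|g_j-\mathrm{Id}\|\Big).$$
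The estimator $\widehat\theta^{(n)}$ is any measurable minimizer of $M_n$ on $\Theta$. We set $L(\widehat\theta^{(n)})=1$ if no minimizer exists.

Let $\mathbf m(\mu)$ be the vector of moments of $\mu$ of order at most three. For comparison, the *moment estimator* $\widetilde\theta^{(n)}$ minimizes $\sum_j|\mathbf m(g_j\nu_j)-\mathbf m(\nu_1)|$, with the same convention.

The positive constants $c,C$ depend only on $d$, $J$ and any subscripts.

## 3. Rates for the warping parameters

### 3.1. Assumptions

The first assumption concerns the deformations.
$$d\ge3,\text{ and }R_t\in\mathcal G\text{ for all }t.\tag{A1}$$
It covers $SO(d)$, $O(d)$, rigid motions, similarities and the full affine group.

Let $\mathbb B$ be the centred ball of radius $d$, a radius chosen only for convenience. The other two assumptions concern the template.
$$\mu\text{ is carried by }\mathbb B,\text{ where it has a density between }1/B\text{ and }B.\tag{A2}$$
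$$|\mathbf m(g\mu)-\mathbf m(\mu)|\ge\gamma\min(1,\|g-\mathrm{Id}\|)\quad\text{for every affine map }g.\tag{A3}$$
We denote by $\mathcal P(B,\gamma)$ the set of laws satisfying **A2** and **A3**.

### 3.2. Main results

We first record the upper bounds, which follow from standard arguments.

**Proposition 3.1.** *For $d\ge3$ and $\mu\in\mathcal P(B,\gamma)$,*
$$\mathbf E\,L(\widehat\theta^{(n)})^2\le C_{B,\gamma}\,n^{-2/d},\qquad \mathbf E\,L(\widetilde\theta^{(n)})^2\le C_{B,\gamma}\,n^{-1}.$$

Our main result is that the first bound is attained.

**Theorem 3.2.** *Assume **A1** and fix one of the three criteria. There are $B_0,\gamma_0>0$, depending only on $d$ and $J$, with the following property. For every large $n$ there is $\mu\in\mathcal P(B_0,\gamma_0)$ for which, with probability at least $1-Cn^{2/d-1}$,*
$$M_n(\theta)>(1+c)\inf_\Theta M_n\quad\text{for all }\theta\text{ such that }L(\theta)\le c\,n^{-1/d}.$$
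*Consequently, for $B\ge B_0$ and $0<\gamma\le\gamma_0$,*
$$\sup_{\mu\in\mathcal P(B,\gamma)}\mathbf E\,L(\widehat\theta^{(n)})^2\asymp n^{-2/d}\qquad\text{as }n\to\infty.$$

The lower bound therefore also applies to minimizers computed up to a small constant relative error. Its template depends on $n$, as is usual in worst-case bounds. The parametric rate can also fail for a single template.

**Theorem 3.3.** *Assume **A1** with $d\ge5$, fix one of the three criteria, and let $a_n\to0$. The laws $\mu$ on $\mathbb B$ such that*
$$\limsup_{n\to\infty}\mathbf P\big[L(\widehat\theta^{(n)})\ge a_n\,n^{-2/d}\big]=1$$
*are dense in total variation among all laws on $\mathbb B$. Some of them satisfy **A3**, and for these the moment estimator is $\sqrt n$-consistent.*

The densities used for Theorem 3.2 oscillate at scale $n^{-1/d}$, and the laws used for Theorem 3.3 have atoms. We do not determine the rate on uniformly smooth classes, nor whether a fixed template can have exponent $1/d$.

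The proof of Theorem 3.2 has two steps.

- We first find a wrong parameter with a smaller expected cost.

  **Lemma 3.4.** *Under **A1**, there are $B_0,\gamma_0>0$ such that, for every large $n$, some $\mu\in\mathcal P(B_0,\gamma_0)$ and some deterministic $\theta^\circ\in\Theta$ satisfy*
  $$\mathbf EM_n(\theta^\circ)\le\mathbf EM_n(\theta^\star)-c\,n^{-2/d}.$$

  Most of this template is a rotation-invariant ring, pierced by circular tunnels whose width is of order $h\asymp n^{-1/d}$. Two points in a tunnel can be matched together, or sent separately to the wall. We space them so that the two options cost the same. A rotation of angle $t$ breaks the tie and gains an amount of order $|t|h$. By invariance, the ring loses nothing in law, and each remaining point loses only $O(t^2)$ on average over the two signs of $t$.

- We then check that the fluctuations of $M_n$ are smaller than this gap.

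## 4. The criteria as linear programs

For finitely supported measures $\lambda_1,\dots,\lambda_K$ of equal mass, let $T(\lambda_1,\dots,\lambda_K)$ be the minimum over their couplings of
$$\mathsf c(\pi)=\int\sum_{k<l}|z_k-z_l|^2\,d\pi(z_1,\dots,z_K).$$
Each criterion is the sum of a *principal term* $\kappa_nT$ and of nonnegative terms that are minimized separately. With $S_j=n\,g_j\nu_j$, the principal terms are as follows.

| Criterion | $K$ | $(\lambda_1,\dots,\lambda_K)$ | $\kappa_n$ |
|---|---|---|---|
| mean | $2$ | $(JS_1,\ S_1+\dots+S_J)$ | $1/(nJ)$ |
| reference | $2$ | $(S_1,S_2)$ | $1/n$ |
| barycenter | $J$ | $(S_1,\dots,S_J)$ | $1/(nJ)$ |

The last line is the multimarginal formula of Agueh and Carlier (2011). It follows by gluing couplings from the identity $\min_y\sum_j|z_j-y|^2=J^{-1}\sum_{k<l}|z_k-z_l|^2$.

We regard couplings as carried by labelled points, so that they remain couplings when the points move. With labels $u=(i,j)$, each criterion takes the form
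$$M_n=\min_{w\in\mathcal W}q_w,\qquad q_w=\sum_{u,v}w_{uv}|Z_u-Z_v|^2.$$
Here $\mathcal W$ is a polytope of nonnegative weights that does not depend on the positions, and $\sum_v(w_{uv}+w_{vu})\le J/n$ for every $u$.

This has two consequences. By Minkowski's inequality, two configurations $Z,Z'$ satisfy
$$\big|\sqrt{M_n(Z)}-\sqrt{M_n(Z')}\big|^2\le\frac{2J}n\sum_u|Z_u-Z'_u|^2.\tag{1}$$
Moreover, if all points lie in $\mathbb B$ and $k$ of them are rotated by $R_t$, then
$$|\partial_t^2q_{w'}|\le Ck/n\qquad\text{whenever }0\le w'\le w\in\mathcal W.\tag{2}$$

## 5. Construction of the templates

### 5.1. A perforated ring

The ring $\Omega\subset\mathbb B$ is the image of $[0,1]^d$ by
$$\Phi(u)=\big((1+u_2)\cos2\pi u_1,\ (1+u_2)\sin2\pi u_1,\ u_3-\tfrac12,\dots,u_d-\tfrac12\big).$$
With $u_1$ taken modulo one, $\Phi$ multiplies distances by a factor between $1$ and $4\pi$. Let $\omega$ be the image of the uniform law. The set
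$$U=\Big\{u\in[0,1]^d:\sum_{i\ge2}(u_i-\tfrac12)^2\ge10^{-4}\Big\}$$
is connected, because $d\ge3$.

For a large integer $N$, put $h=1/N$ and $H=h/100$. Divide $[0,1]^d$ into $N^d$ cubes and place a scaled copy of $U$ in each. A *cell* $Q$ is the image of one cube by $\Phi$. Its *bulk* $Q^\circ$ is the image of the copy of $U$, and $a_Q$ is the image of the centre. Its *core* is the circle $\{R_ta_Q:t\in\mathbb R\}$. Then $B(a_Q,h/2)\subset Q$, and $Q^\circ$ consists of the points of $Q$ at distance at least $H$ from the core.

Let $\mu_R$ be the image of the uniform law on the union of the copies of $U$. It is invariant under every $R_t$.

Fix a small $\eta>0$, and take a maximal $2\eta$-separated subset of $U_\eta=\{u:B(u,\eta)\subset U\}$. Its images in the cells are called *stations*. Every point of $U$ is within $C\eta$ of $U_\eta$, and any two points of $U_\eta$ are joined in $U_\eta$ by a curve of length at most $C$. This gives the following properties.

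- The balls $B(z,\eta h)$ around the stations of $Q$ are disjoint and lie in $Q^\circ$. Moreover, $\mu_R(B(z,\eta h/2))\ge c\eta^dh^d$.
- Any point of $Q^\circ$ is joined to any station of $Q$ by a path through at most $C/\eta$ distinct stations, with steps of length at most $C\eta h$.

Let $\pi$ be an optimal coupling for the principal term at $\theta^\star$, chosen measurably. A tuple is *tight* at a station $z$ if all its coordinates lie in $B(z,\eta h)$. A cell is *conducting* if, at each of its stations, the tight tuples have $\pi$-mass at least $10J^2$.

**Lemma 5.1.** *If $\mu\ge p\mu_R$ with $p>0$, the expected proportion of cells that are not conducting is at most*
$$\frac{C_\eta}p\Big(\frac{N^d}n+N^2\,\mathbf EM_n(\theta^\star)\Big).$$

The sample points in $Q\setminus Q^\circ$ are the *inner points* of $Q$. Let $\pi_Q$ be the restriction of $\pi$ to the tuples containing one of them. The next lemma says that, in a conducting cell, inner points can be given partners anywhere in the bulk at little extra cost.

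**Lemma 5.2.** *Let $Q$ be conducting, with at most two inner points from each sample, all within $2H$ of $a_Q$.*

*(i) The measure $\pi_Q$ is carried by $Q^K$ and has mass at most $4J$.*

*(ii) Move the inner points to any positions in $Q$, and let $\iota_k$ be the part of $\lambda_k$ that they carry after the move. Let $\beta$ be a finitely supported measure of mass at most $4J$, with marginals $\iota_k+\psi_k$, where each $\psi_k\ge0$ is carried by $Q^\circ$. Then there is $\sigma\le\pi$, carried by tuples tight at stations of $Q$, such that the moved marginals of $\pi_Q+\sigma$ have a coupling of cost at most*
$$\mathsf c(\beta)+C\sqrt\eta\,h^2.$$

### 5.2. Example 1: pairs in the tunnels

This example serves for Theorem 3.2. On the core of each cell, take $b_Q=R_{\alpha_Q}a_Q$, with $0<\alpha_Q<\pi$ chosen so that
$$|a_Q-b_Q|=D:=2H/\sqrt K.$$
Let $\mu_P$ be uniform on the union of the $2N^d$ balls of radius $\eta h$ centred at the points $a_Q$ and $b_Q$.

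Let $P$ be the odd polynomial of degree at most three such that
$$\int_{\mathbb B}Px_i\,dx=0,\qquad\int_{\mathbb B}Px_ix_jx_k\,dx=i\,\mathbf 1_{i=j=k}.$$
It exists because the Gram matrix of these monomials is invertible. Let $\mu_0$ have density proportional to $1+P/(2\max_{\mathbb B}|P|)$ on $\mathbb B$.

Given a constant $\rho\ge8$, put $N=\lfloor(n/\rho)^{1/d}\rfloor$ and $\epsilon=N^d/n$. The template is
$$\mu=(1-2\epsilon)\mu_R+\epsilon\mu_P+\epsilon\mu_0.\tag{3}$$

### 5.3. Example 2: squares at infinitely many scales

This example serves for Theorem 3.3. Put $s=H/10$, and let $\mu_S$ be uniform on the $4N^d$ *corners* $a_Q\pm se_1$, $a_Q\pm se_2$.

Take any law $\mu_*$ on $\mathbb B$ and any $\delta\in(0,1)$. Choose $r\in(0,1]$ with $\mu_*(0<|x|\le rd)<\delta$, and obtain $\mu_*'$ by moving this mass to the origin. Put $r_k=r4^{-k}$ and $p_k=\delta2^{-k}$. The rings $r_k\Omega$, $k\ge1$, are disjoint and have no $\mu_*'$-mass.

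For integers $\rho_k\ge2/p_k$ and $N_k$ to be chosen, put $\epsilon_k=1/(p_k\rho_k)$. Let $\mu^{[k]}$ be the law $(1-\epsilon_k)\mu_R+\epsilon_k\mu_S$, built with $N=N_k$ and then dilated by $r_k$. The template is
$$\mu=(1-\delta)\mu_*'+\sum_{k\ge1}p_k\mu^{[k]}.\tag{4}$$
It is within $2\delta$ of $\mu_*$ in total variation.

## 6. Appendix

We use two published bounds. By Peyre (2018), compactly supported probabilities on $\mathbb R^d$ satisfy
$$W_2(\lambda,\lambda')\le2\sup\Big\{\int f\,d(\lambda'-\lambda):f\in C^1,\ \int|\nabla f|^2d\lambda\le1\Big\}.\tag{5}$$
By Fournier and Guillin (2015, Theorem 1), if $d\ge5$, then every law $\mu$ on $\mathbb B$ satisfies $\mathbf EW_2^2(\nu_1,\mu)\le Cn^{-2/d}$.

The triangle inequality and the convexity of $W_2^2$ also give, for each criterion,
$$c\max_jW_2^2(\nu_1,g_j\nu_j)\le M_n(\theta),\qquad M_n(\theta^\star)\le C\max_jW_2^2(\nu_j,\mu).\tag{6}$$

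### 6.1. Proof of Proposition 3.1

We need a matching bound that is uniform in the perforation. Its proof follows the usual negative Sobolev norm approach; see Ambrosio et al. (2019).

**Lemma 6.1.** *Let $d\ge3$, and let $V$ be $U$ or $[0,1]^d$. Suppose that $\lambda$ has a density between $1/B$ and $B$ with respect to the uniform law on the $N^d$ scaled copies of $V$. The empirical law $\widehat\lambda$ of $n\ge N^d$ independent draws satisfies*
$$\mathbf EW_2^2(\widehat\lambda,\lambda)\le C_B\,h^2(N^d/n)^{2/(d+4)}.$$

*Proof.* Let $A$ range over the cubes of side $h$, and put $\lambda'=\sum_A\widehat\lambda(A)\lambda(\cdot\mid A)$. Divide each cube into $k^d$ subcubes $A'$. Match the common mass of $\widehat\lambda$ and $\lambda'$ inside each subcube, and the rest inside each cube. Since
$$\mathbf E\sum_{A'}|\widehat\lambda(A')-\lambda'(A')|\le2\,\mathbf E\sum_{A'}|\widehat\lambda(A')-\lambda(A')|\le2\sqrt{(kN)^d/n},$$
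we obtain
$$\mathbf EW_2^2(\widehat\lambda,\lambda')\le Ch^2\Big(k^{-2}+\sqrt{(kN)^d/n}\Big).$$
This has the required order for $k=\lceil(n/N^d)^{1/(d+4)}\rceil$.

Next put $\xi_A=\widehat\lambda(A)-\lambda(A)$, and let $f_A$ be the $\lambda$-average of $f$ on $A$. Two adjacent copies of $V$ form a connected Lipschitz domain. Its Poincaré inequality gives
$$\sum_{A_1\sim A_2}(f_{A_1}-f_{A_2})^2\le C_Bh^{2-d}\int|\nabla f|^2d\lambda.$$
Let $G$ be the pseudo-inverse of the Laplacian of the grid of cubes. We have $\sum_A\xi_A=0$ and $\int f\,d(\lambda'-\lambda)=\sum_A\xi_Af_A$, so (5) yields
$$W_2^2(\lambda,\lambda')\le C_Bh^{2-d}\langle\xi,G\xi\rangle.$$
The Laplacian has eigenvalues $4\sum_i\sin^2(\pi\ell_i/2N)\ge4|\ell|^2/N^2$, for $\ell\in\{0,\dots,N-1\}^d$. As $d\ge3$, it follows that $\operatorname{tr}G\le CN^d$. The covariance matrix of $\xi$ is at most $B/(nN^d)$ times the identity. Hence $\mathbf EW_2^2(\lambda,\lambda')\le C_Bh^2N^d/n$. □

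Take $V=[0,1]^d$ and $N=\lfloor n^{1/d}\rfloor$. Since $\mathbb B$ is a bi-Lipschitz image of the cube, **A2** implies
$$\mathbf EW_2^2(\nu_j,\mu)\le C_Bn^{-2/d}.\tag{7}$$

*Proof of Proposition 3.1.* Here constants may depend on $B$ and $\gamma$. Put $\delta=\max_jW_2(\nu_j,\mu)$, and suppose that $M_n(\theta)\le M_n(\theta^\star)$. By (6), $W_2(g_j\nu_j,\mu)\le C\delta$.

If $\delta$ is below a small constant, the covariance of $\nu_j$ is bounded below, which forces $\|g_j\|\le C$. Then $W_2(g_j\mu,\mu)\le C\delta$. Moments are Lipschitz for $W_2$ on bounded sets, so **A3** gives $L(\theta)\le C\delta$. For small $\delta$ the sublevel set is therefore compact, and a minimizer exists. For larger $\delta$, the bound $L(\widehat\theta^{(n)})\le C\delta$ is trivial. We conclude by (7).

The same argument applies to $\widetilde\theta^{(n)}$ with $\delta=\max_j|\mathbf m(\nu_j)-\mathbf m(\mu)|$, for which $\mathbf E\delta^2\le C/n$. This part uses only **A3**, the bounded support and the invertibility of the covariance. □

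### 6.2. Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* At a station $z$, the number of points of the first sample in $B(z,\eta h/2)$ is binomial with mean at least $4\Lambda$, where $\Lambda=c\,pn\eta^dh^d$. We may assume that $\Lambda\ge10J^2$, since otherwise the claim is trivial for large $C_\eta$. By Chebyshev's inequality, this number is below $2\Lambda$ with probability at most $1/\Lambda$.

Suppose that it is at least $2\Lambda$, and that the tight mass at $z$ is below $10J^2$. Then tuples of total mass at least $\Lambda$ have their first coordinate in $B(z,\eta h/2)$ and another outside $B(z,\eta h)$. Together they cost at least $\Lambda\eta^2h^2/4$. These sets of tuples are disjoint for different stations, and $\mathsf c(\pi)\le nJM_n(\theta^\star)$.

There are at most $C\eta^{-d}N^d$ stations. The expected number with insufficient tight mass is thus at most
$$\frac{C\eta^{-d}N^d}\Lambda+\frac{4nJ\,\mathbf EM_n(\theta^\star)}{\Lambda\eta^2h^2}.$$
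Dividing by $N^d$ gives the result. □

*Proof of Lemma 5.2.* (i) For a tuple $z$, let $\bar z$ be the average of its coordinates, and $\bar z_{-k}$ the average of those other than $z_k$. Exchanging the $k$-th coordinates of two tuples in the support of $\pi$ cannot reduce the cost. Therefore
$$\langle z_k-z_k',\ \bar z_{-k}-\bar z'_{-k}\rangle\ge0.\tag{8}$$

Every ball $B(v,3H)\subset B(a_Q,h/2)$ contains all the coordinates of some tuple $z'$ in the support of $\pi$. Indeed, one of the points $v\pm2He_3$ lies in $Q^\circ$, hence within $C\eta h$ of a station, and $\eta$ is small.

We claim that, for $z$ in the support of $\pi$, a segment $[z_k,\bar z_{-k}]$ meeting $B(a_Q,20H)$ has length less than $16H$. Otherwise it contains a point $v\in B(a_Q,28H)$ at distances $\ell_1,\ell_2\ge8H$ from its ends. Taking $z'$ in $B(v,3H)$, the left side of (8) is at most
$$-\ell_1\ell_2+3H(\ell_1+\ell_2)+9H^2=18H^2-(\ell_1-3H)(\ell_2-3H)<0,$$
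which is a contradiction.

All the segments $[z_k,\bar z_{-k}]$ contain $\bar z$. If one coordinate of $z$ is an inner point, the claim gives $|\bar z-a_Q|\le18H$. Applied to the other coordinates, it then gives $|z_k-a_Q|\le34H<h/2$ for every $k$. The mass bound follows from the table in Section 4.

(ii) By (i), the moved marginals of $\pi_Q$ are $\iota_k+\phi_k$, with $\phi_k$ carried by $Q^\circ$. Writing $|\cdot|$ for total mass, the number
$$\chi=|\phi_k|-|\psi_k|=|\pi_Q|-|\beta|\ge-4J$$
does not depend on $k$.

Fix a station $z_0$ of $Q$, and join every atom of every $\phi_k$ and $\psi_k$ to $z_0$ by a path as in Section 5.1. Let $\Sigma$ give each station the total mass of the atoms whose paths visit it. Then $\Sigma(\{z\})\le8J^2$ and $|\Sigma|\le C/\eta$. Shifting mass by one step along each path costs at most $(C/\eta)(C\eta h)^2$ per unit mass of the atom. Thus
$$W_2^2\big(\phi_k+\Sigma,\ |\phi_k|\delta_{z_0}+\Sigma\big)\le C\eta h^2,$$
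and the same holds for $\psi_k$.

Since $Q$ is conducting, we can choose $\sigma\le\pi$ consisting of tight tuples, with mass $(\Sigma+4J\delta_{z_0})(\{z\})$ at each station $z$. Its marginals satisfy
$$W_2^2(\sigma_k,\Sigma+4J\delta_{z_0})\le|\sigma|\eta^2h^2\le C\eta h^2.$$
Adding the same measure to both arguments does not increase $W_2$. The triangle inequality therefore gives
$$W_2\big(\iota_k+\phi_k+\sigma_k,\ \iota_k+\psi_k+\Sigma+(4J+\chi)\delta_{z_0}\big)\le C\sqrt\eta\,h.$$
The $K$ measures in the second argument are coupled by $\beta$ plus a measure on constant tuples, at cost $\mathsf c(\beta)$. Gluing and Minkowski's inequality then give a coupling of the measures in the first argument, of cost at most $(\sqrt{\mathsf c(\beta)}+C\sqrt\eta\,h)^2$. Finally, $\mathsf c(\beta)\le Ch^2$. □

### 6.3. Proof of Lemma 3.4

We use the template (3) and the angle $t=\tau h$. The constants $\tau,\eta,\rho$ will be chosen in this order, and $n$ is then taken large. In particular, $h\le\eta$. We record the component of (3) from which each point is drawn.

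**Step 1.** *The template satisfies **A2** and **A3**, with constants independent of $n$.*

Its density is at most $C\eta^{-d}$, and at least $c\epsilon$ on $\mathbb B$. Since $\epsilon\to1/\rho$, this gives **A2**.

Both $\mu_R$ and $\mu_P$ give mass $N^{-d}$ to each cell. Hence $\mu$ converges weakly to $\mu_\infty=(1-1/\rho)\omega+\mu_0/\rho$. This law is centred. Its covariance is diagonal with nonincreasing entries, because $\omega$ has covariance $\operatorname{diag}(\frac76,\frac76,\frac1{12},\dots,\frac1{12})$ and that of $\mu_0$ is scalar. After the coordinates are standardized, its tensor of third moments is $\sum_i\ell_ie_i^{\otimes3}$, with $0<\ell_1<\dots<\ell_d$.

An affine map preserving $\mathbf m(\mu_\infty)$ is orthogonal in these coordinates and preserves the tensor. It then preserves $\operatorname{diag}(\ell_i^2)$, the contraction of the tensor with itself over two indices. So it is diagonal, and the third moments force it to be the identity.

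The affine group acts linearly on moment vectors. As the stabilizer is trivial, $g\mapsto\mathbf m(g\mu_\infty)$ has an injective differential at the identity. By compactness, on any bounded set of affine maps there is $\gamma>0$ such that
$$|\mathbf m(g\mu_\infty)-\mathbf m(\mu_\infty)|\ge2\gamma\|g-\mathrm{Id}\|.$$
On that set, replacing $\mu_\infty$ by $\mu$ changes the left side by at most a constant times $\|g-\mathrm{Id}\|\,|\mathbf m(\mu)-\mathbf m(\mu_\infty)|$. For large $\|g\|$, the second moments of $g\mu$ are large. Thus **A3** holds, with one constant, for all laws whose moments are close enough to those of $\mu_\infty$.

**Step 2.** *For large $n$, we have $\mathbf EM_n(\theta^\star)\le Ch^2\rho^{-2/(d+4)}$.*

Let $n_R,n_P,n_0$ count the points of the first sample drawn from the three components. Outside an event of probability $O(N^{-d})=o(h^2)$, both $n_P$ and $n_0$ lie in $[N^d/2,2N^d]$, and $n_R\ge n/2$. Condition on such counts, and transport the points of each component to its own law.

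By Lemma 6.1, the expected contribution of $\mu_R$ is at most $Ch^2\epsilon^{2/(d+4)}$. By (7), that of $\mu_0$ is at most $C\epsilon h^2$. The latter bound also holds for $\mu_P$, which can be coupled with $\omega$ within each cell, $\omega$ being a Lipschitz image of the uniform law on the cube.

It remains to compare $(n_R\mu_R+n_P\mu_P+n_0\mu_0)/n$ with $\mu$. Their densities differ by $O(n^{-1/2})$ in mean square. By (5), **A2** and the Poincaré inequality on $\mathbb B$, their expected squared distance is at most $C_{\eta,\rho}/n=o(h^2)$. We conclude by (6).

**Step 3.** *A positive proportion of the cells contain an isolated pair and are conducting.*

Say that $Q$ *holds a pair* if all the sample points in it were drawn from $\mu_R$, except for exactly two drawn from $\mu_P$:

- a point $x\in B(a_Q,\eta h)$ of the first sample;
- a point $y\in B(b_Q,\eta h)$ of the second sample.

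An observation is drawn from a given ball of $\mu_P$ with probability $1/(2n)$. It falls in $Q$ without coming from $\mu_R$ with probability at most $C/n$. So $Q$ holds a pair with probability at least $\frac14(1-C/n)^{nJ}\ge2p_0$, where $p_0>0$ depends only on $d$ and $J$.

Let $Y$ count the conducting cells holding a pair. By Step 2 and Lemma 5.1, if $\rho$ is large in terms of $\eta$, then
$$\mathbf EY\ge p_0N^d.\tag{9}$$

**Step 4.** *The tie in one such cell.*

Write $a=a_Q$ and $b=b_Q$. Put $\Gamma=2(K-1)H^2$ for the reference and barycenter criteria, and $\Gamma=JH^2$ for the mean criterion. We first show that
$$\mathsf c(\pi_Q)\ge\Gamma-C\eta h^2.\tag{10}$$

By Lemma 5.2(i), replacing $x,y$ by $a,b$ changes this cost by at most $C\eta h^2$, and all other coordinates lie in $Q^\circ$. After this replacement, a tuple with exactly one inner coordinate costs at least $(K-1)H^2$.

The midpoint $v$ of $[a,b]$ is within $Ch^2$ of the core. For $z\in Q^\circ$ we therefore have
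$$|z-a|^2+|z-b|^2=2|z-v|^2+D^2/2\ge2H^2+D^2/2-Ch^3.$$
A tuple containing both $a$ and $b$ thus costs at least
$$KD^2/2+2(K-2)H^2-Ch^3=2(K-1)H^2-Ch^3.$$
In both cases the cost per inner coordinate is at least $(K-1)H^2-Ch^3$. For the reference and barycenter criteria, the inner coordinates have total mass $2$. For the mean criterion they have mass $J+2$, of which at most $2$ is used by the pair $(x,x)$. This proves (10).

We now give a competitor for each sign of the rotation. Put $b_\pm=R_{\pm t}b$, and let $v_-$ be the midpoint of the short arc from $a$ to $b_-$. For any of these points $z$ of the core, $z^*=z+He_3$ lies in $Q^\circ$. Define
$$\beta^+=\delta_{(x,a^*,\dots,a^*)}+\delta_{(b_+^*,\,R_ty,\,b_+^*,\dots,b_+^*)},\qquad\beta^-=\delta_{(x,\,R_{-t}y,\,v_-^*,\dots,v_-^*)}.$$
For the mean criterion, add $\delta_{(x,x)}+(J-2)\delta_{(x,a^*)}$ to both. Then $\beta^\pm$ is admissible in Lemma 5.2(ii) when $y$ is moved to $R_{\pm t}y$.

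Since $|a-v_-|^2=|a-b_-|^2/4+O(h^4)$, direct computation gives
$$\mathsf c(\beta^+)\le\Gamma+C\eta h^2,\qquad\mathsf c(\beta^-)\le\Gamma-\frac K2\big(D^2-|a-b_-|^2\big)+C\eta h^2.$$
The core has a radius $r\in[1,2]$, and $\alpha_Q\asymp h$. For small $\tau$ we have $t\le\alpha_Q/2$, so
$$D^2-|a-b_-|^2=2r^2\big(\cos(\alpha_Q-t)-\cos\alpha_Q\big)\ge c_1th.$$
Together with (10), this yields
$$\mathsf c(\beta^+)+\mathsf c(\beta^-)-2\,\mathsf c(\pi_Q)\le-c_1th+C\eta h^2.\tag{11}$$

**Step 5.** *Summation over the cells.*

Start from the configuration at $\theta^\star$, and rotate by $R_t$ only those points of the second sample that were not drawn from $\mu_R$. Let $Y'$ be their number, so that $\mathbf EY'=2N^d$. Let $F(t)$ be the resulting value of the criterion.

Define $\theta^t$ by $g_2=R_t$ and $g_j=\mathrm{Id}$ for $j\ne2$. Because $\mu_R$ is invariant, $F(t)$ has the same law as $M_n(\theta^t)$.

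To bound $F(\pm t)$, apply Lemma 5.2(ii) with $\beta^\pm$ in each of the $Y$ cells. In each of them, $y$ is the only point that moves. The modifications involve disjoint sets of tuples, by Lemma 5.2(i). Keep the rest of $\pi$, and keep the optimal couplings of the other terms of the criterion. We may ignore the savings from removing the measures $\sigma$, which are nonnegative.

Apply (2) to $\pi-\sum_Q\pi_Q$ and to the other terms, and apply (11) in the cells. We obtain
$$F(t)+F(-t)-2F(0)\le\frac{C_1\tau^2h^2}nY'-\kappa_nh^2\big(c_1\tau-C_2\sqrt\eta\big)Y,$$
where $c_1,C_1,C_2$ depend only on $d$ and $J$.

Choose a small $\tau\le p_0c_1/(8JC_1)$, then a small $\eta$ with $C_2\sqrt\eta\le c_1\tau/2$, and then $\rho$ such that (9) holds. Since $\kappa_n\ge1/(nJ)$, taking expectations gives
$$\mathbf EM_n(\theta^t)+\mathbf EM_n(\theta^{-t})-2\,\mathbf EM_n(\theta^\star)\le-\frac{p_0c_1\tau}{4J}\,\epsilon h^2\le-c\,n^{-2/d}.$$
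One of $\theta^t$ and $\theta^{-t}$ is the required $\theta^\circ$. □

### 6.4. Proof of Theorem 3.2

Take $\mu$ and $\theta^\circ$ from Lemma 3.4. By **A2**, $\mu$ satisfies a Poincaré inequality with a constant independent of $n$, and so do its products. For $\theta\in\{\theta^\star,\theta^\circ\}$, (1) bounds the squared gradient of $M_n(\theta)$ with respect to the sample by $8JM_n(\theta)/n$. Using (6), (7) and Lemma 3.4,
$$\operatorname{Var}M_n(\theta)\le\frac Cn\,\mathbf EM_n(\theta)\le Cn^{-1-2/d}.$$
By Chebyshev's inequality, with probability at least $1-Cn^{2/d-1}$,
$$M_n(\theta^\circ)+c_3n^{-2/d}\le M_n(\theta^\star)\le C_3n^{-2/d}.$$

If $L(\theta)\le c\,n^{-1/d}$, then (1) gives $|\sqrt{M_n(\theta)}-\sqrt{M_n(\theta^\star)}|\le Cc\,n^{-1/d}$. For small $c$, on the above event,
$$M_n(\theta)\ge M_n(\theta^\circ)+\tfrac12c_3n^{-2/d}>(1+c)\inf_\Theta M_n.$$
In particular, no such $\theta$ is a minimizer. The last assertion follows from this and Proposition 3.1. □

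### 6.5. Proof of Theorem 3.3

The gain will now be much smaller, so we need a finer tool than (1).

**Lemma 6.2.** *For every template on $\mathbb B$,*
$$M_n(\theta^\star)-\inf_\Theta M_n\le C_{\mathcal G}\,L(\widehat\theta^{(n)})^2.$$

*Proof.* Since $M_n(\theta^\star)\le C$, we may assume that $L(\widehat\theta^{(n)})$ is small. By the closed subgroup theorem, the corresponding maps are $g_j=\exp(A_j)$, with $A_j$ in the Lie algebra of $\mathcal G$ and $\|A_j\|\le CL(\widehat\theta^{(n)})$.

Let $w$ be optimal at $\widehat\theta^{(n)}$, and let $f(u)$ be the value of $q_w$ at the maps $\exp(uA_j)$. Then $f\ge\inf M_n=f(1)$, so $f'(1)=0$. Also, $|f''|\le CL(\widehat\theta^{(n)})^2$ on $[0,1]$. As $M_n(\theta^\star)\le f(0)$, Taylor's formula concludes. □

We use the template (4) and the sample sizes $n=n_k=\rho_kN_k^d$. Lemmas 5.1 and 5.2 do not involve $\mathbb B$, so they apply to the $k$-th ring after dilation by $1/r_k$. We fix $\eta$ small, depending only on $d$ and $J$.

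**Step 1.** *Many conducting cells hold a square.*

Write $x_\pm=a_Q\pm se_1$ and $y_\pm=a_Q\pm se_2$. Say that $Q$ *holds a square* if its inner points are exactly the following:

- one point of the second sample at each of $y_+$ and $y_-$;
- one point of every other sample at each of $x_+$ and $x_-$.

Each corner has probability $1/(4n)$. A cell thus holds a square with probability at least $c$. Changing one observation changes the number of such cells by at most two. By the Efron–Stein inequality, this number has variance at most $2nJ$.

By Lemma 5.1, (6) and the bound of Fournier and Guillin, the expected proportion of cells that are not conducting is at most
$$Cp_k^{-1}\big(\rho_k^{-1}+r_k^{-2}\rho_k^{-2/d}\big).$$
This bound does not depend on $N_k$ or on the other rings. Choose $\rho_k$ to make it at most $1/k$, and require $N_k^d\ge k\rho_k$. By the inequalities of Markov and Chebyshev, with probability tending to one as $k\to\infty$, at least $cN_k^d$ cells are conducting and hold a square.

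**Step 2.** *Each of these cells contains an exact tie.*

Call a tuple *regular* if its second coordinate is $y_+$ or $y_-$, and all its other coordinates are at one common corner $x_+$ or $x_-$. It costs $2(K-1)s^2$.

The corners are at distance at least $9s$ from $Q^\circ$. Any other tuple of $\pi_Q$ with second coordinate $y_\pm$ therefore costs at least $4s^2$ more. The remaining tuples of $\pi_Q$ cost at least $4s^2$, except for the constant pairs $(x_\pm,x_\pm)$ allowed by the mean criterion.

Take for $\beta$ two regular tuples of unit mass using all four corners. For the mean criterion, add mass $J-1$ on each constant pair. Lemma 5.2(ii), with no point moved, and the optimality of $\pi$ give
$$\mathsf c(\pi_Q)\le4(K-1)s^2+C\sqrt\eta\,h^2.$$
The tuples with second coordinate $y_\pm$ have total mass two, and $s=h/1000$. For small $\eta$, the tuples of $\pi_Q$ that are neither regular nor constant thus have mass at most $1/6$.

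Arrange the masses of the regular tuples in a $2\times2$ matrix, with rows $x_\pm$ and columns $y_\pm$. Its column sums are at most $1$. Its row sums are at least $5/6$, because nonconstant tuples with first coordinate $x_+$ have mass at least $1$, and likewise for $x_-$. Some entry of the first row is therefore at least $5/12$. The diagonally opposite entry is then at least $5/6-7/12=1/4$.

Exchange the second coordinates of these two tuples on mass $1/4$. The cost is unchanged. Now let the whole second sample be rotated by $R_t$. The exchange changes the derivative of the cost at $t=0$ by an amount of absolute value
$$\tfrac12(K-1)\,\big|\langle x_+-x_-,\ R_0'(y_+-y_-)\rangle\big|=2(K-1)s^2.$$

**Step 3.** *Conclusion.*

The change has a common sign in at least half of these cells. Perform the exchange in those cells, and return to the original scale. We obtain two elements of $\mathcal W$, both optimal at $\theta^\star$, whose costs along $t\mapsto\theta^t$ have derivatives at zero differing by at least
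$$\Delta=c\,r_k^2N_k^{d-2}/n=c\,r_k^2\rho_k^{2/d-1}\,n^{-2/d}.$$
One of the two derivatives has absolute value at least $\Delta/2$. By (2), a rotation of order $\Delta$ in the appropriate direction shows that $\inf M_n\le M_n(\theta^\star)-c\Delta^2$. Lemma 6.2 then gives
$$L(\widehat\theta^{(n)})\ge c_{\mathcal G}\,r_k^2\rho_k^{2/d-1}\,n^{-2/d}.$$
The factor in front of $n^{-2/d}$ does not depend on $N_k$. Choose $N_k$ so large that this factor exceeds $a_{n_k}$. The template (4) then has the stated property, and density follows because $\mu_*$ and $\delta$ were arbitrary.

Finally, take $\mu_*=\mu_\infty$ and a small $\delta$. By Step 1 of Section 6.3, the template satisfies **A3** and has an invertible covariance. The proof of Proposition 3.1 then shows that the moment estimator is $\sqrt n$-consistent. □
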